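# A One-Lemma Proof of Martingale-Residual Policy-Gradient Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the central theorem of Qi, Xia, Deng, and Guan: with an exact Critic, the rescaled policy derivative of the Euler martingale residual equals the continuous-time policy gradient (PG) up to $O(h)$. The existing argument computes these two derivatives by separate methods. We obtain both from one sensitivity lemma. First, we prove the lemma by subtracting two Bellman equations along the fixed pilot process. Second, we apply it to a single Euler step, which is itself a policy-evaluation problem with constant coefficients. The only tools are Itô's formula and dominated convergence. No differentiated Bellman equation, stability estimate for the state process, or Gaussian integration by parts is needed.

**Keywords:** continuous-time reinforcement learning; martingale residual; policy gradient; Euler step

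**MSC:** 93E35; 60H30

## 1. Introduction

In continuous-time reinforcement learning, the PG involves the Hessian of the value function whenever the policy affects the volatility. Qi et al. [1] avoid computing this Hessian by differentiating a one-step Euler residual. Their main result [1, Theorem 6] says that the bias of this update is of first order in the step size.

Their proof has two separate parts. The residual is differentiated pathwise, and Gaussian integration by parts converts the resulting term of order $h^{-1/2}$ into a Hessian term. The PG is computed, following Jia and Zhou [2], by differentiating the Bellman equation and applying the Feynman–Kac formula to the new equation. A score-function calculation then matches the two expressions.

Other derivations of the PG formula are available. It goes back at least to Gobet and Munos [3], and Zhao et al. [4] obtain it from a continuous-time version of the performance-difference identity of Kakade and Langford [5]. The closest proofs to ours are those of Cheng et al. [6] and Hernandez et al. [7]. They evaluate the current value function along the *perturbed* state process, so passing to the limit requires stability estimates for that process. Wang et al. [8] also rely on continuous dependence of the state on the parameter. Substituting any of these into [1] still leaves the Gaussian calculation as a second argument.

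The present proof makes two simplifications.

- *One state process.* We evaluate the perturbed value function along the *current* process. The measure then stays fixed, and the limit is an application of dominated convergence. The spatial derivatives of the value need only be continuous in the policy parameter, whereas [1] differentiates them.
- *One lemma for both derivatives.* The expected residual derivative is the exact PG of the problem with horizon $h$ and frozen coefficients. The PG formula therefore computes it too.

The ingredients have precedents. The difference identity (8) below is Duhamel's formula, or the performance-difference identity with the two policies exchanged. Running one model's value function along another model's paths is familiar from El Karoui et al. [9]. Cai et al. [10] view the Euler step as a frozen diffusion in order to expand the residual itself. Formula (9) is a form of the identities of Price [11] and Bonnet [12], and our derivation is related to Gaussian interpolation [13]. The final triangle inequality is the one in [1]. Our contribution is the reduction of the whole theorem to one lemma.

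Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

## 2. Relaxed Dynamics and Martingale Residuals

### 2.1. Randomized Policies and Value Functions

Let $\pi^\psi$ be a family of randomized policies, with $\psi$ near the current parameter $\phi\in\mathbb R^L$. Averaging the drift, covariance, and regularized reward over actions gives Borel functions of $(t,x)\in[0,T]\times\mathbb R^d$:

$$
b_\psi=\int\mu\,\pi^\psi\,\mathrm da,\qquad
C_\psi=S_\psi S_\psi^\top=\int\sigma\sigma^\top\pi^\psi\,\mathrm da,\qquad
q_\psi=\int(f+\gamma p)\,\pi^\psi\,\mathrm da .
$$

The covariance may be degenerate. We write

$$
c_\psi=\big(b_\psi,\tfrac12C_\psi,q_\psi\big),\qquad \mathcal Du=\big(\nabla u,\nabla^2u,1\big),
$$

so that $c_\psi\cdot\mathcal Du=b_\psi\cdot\nabla u+\frac12C_\psi:\nabla^2u+q_\psi$.

Let $\mathcal V$ consist of the functions in $C^{1,2}([0,T)\times\mathbb R^d)\cap C([0,T]\times\mathbb R^d)$ with polynomial growth in $x$, uniformly in $t$. As in the standing assumptions of [1, Section 3.2], the value $v^\psi$ of $\pi^\psi$ belongs to $\mathcal V$ and solves

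$$
\partial_tv^\psi+c_\psi\cdot\mathcal Dv^\psi=\beta v^\psi,\qquad v^\psi(T,\cdot)=g. \tag{1}
$$

The exact Critic is $v=v^\phi$. The PG is $\mathfrak g(t,x;\phi)=\nabla_\psi v^\psi(t,x)|_{\psi=\phi}$, and we put $J(\psi)=v^\psi(0,x_0)$.

The pilot process solves

$$
\mathrm dX_t=b_\phi(t,X_t)\,\mathrm dt+S_\phi(t,X_t)\,\mathrm dW_t,\qquad X_0=x_0. \tag{2}
$$

As usual for admissible policies [2], $\sup_{t\le T}|X_t|$ has finite moments of all orders. Discounted pilot averages are denoted by

$$
\langle k\rangle_r^s=\mathbb E\int_r^se^{-\beta t}k(t,X_t)\,\mathrm dt .
$$

### 2.2. The Residual Objective

For $\varepsilon\sim N(0,I_d)$ independent of $X$, define

$$
Y^\psi=x+hb_\psi(t,x)+\sqrt h\,S_\psi(t,x)\varepsilon,
$$

$$
\mathcal R_h^\psi=v(t+h,Y^\psi)+hq_\psi(t,x)-(1+\beta h)v(t,x), \tag{3}
$$

$$
L_h(\psi\mid\phi)=\big\langle\mathbb E_\varepsilon\mathcal R_h^\psi\big\rangle_0^{T-h}. \tag{4}
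$$

A dot denotes the Jacobian in $\psi$ at $\phi$. The two kernels to be compared are

$$
K(t,x)=\dot c(t,x)^\top\mathcal Dv(t,x),\qquad
K_h(t,x)=\dot c(t,x)^\top\mathbb E_\varepsilon\mathcal Dv(t+h,Y^\phi). \tag{5}
$$

The following are the hypotheses of [1, Theorem 6], with the envelopes written out. Pointwise conditions are needed only almost everywhere for the pilot occupation measure.

**Assumption 1.** *For all sufficiently small $h>0$:*

1. *The coefficients $b_\psi$, $S_\psi$, and $q_\psi$ are differentiable in $\psi$ at $\phi$.*
2. *For $\psi$ near $\phi$, $|\mathcal R_h^\psi-\mathcal R_h^\phi|\le|\psi-\phi|\,M_h(t,x,\varepsilon)$, where $\langle\mathbb E_\varepsilon[|\mathcal R_h^\phi|+M_h]\rangle_0^{T-h}<\infty$.*
3. *For $j=1,2$ and $t<T-h$, the variable $\nabla^jv(t+h,Y^\phi)$ is integrable and*
$$
\big|\mathbb E_\varepsilon\nabla^jv(t+h,Y^\phi)-\nabla^jv(t,x)\big|\le h\,\Gamma_j(t,x), \tag{6}
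$$
*where $\langle\|\dot b\|\Gamma_1+\frac12\|\dot C\|\Gamma_2\rangle_0^{T-h}\le C_*$.*
4. *The terminal bound $\langle|K|\rangle_{T-h}^T\le C_Th$ holds.*

*The constants $C_*$ and $C_T$ do not depend on $h$.*

## 3. A Unified Sensitivity Argument

### 3.1. Policy Gradient Along a Fixed Pilot

To identify the PG, the proof in [1, Appendix A.3] takes for granted that $\mathfrak g$ exists, lies in $\mathcal V$, and solves the equation obtained by differentiating (1) in $\psi$. Continuity and an envelope can replace that premise.

**Assumption 2.** *As $\psi\to\phi$, $\mathcal Dv^\psi\to\mathcal Dv$ pointwise for $t<T$. For $\psi$ near $\phi$,*

$$
|(c_\psi-c_\phi)\cdot\mathcal Dv^\psi|\le|\psi-\phi|\,M(t,x),\qquad\langle M\rangle_0^T<\infty. \tag{7}
$$

**Lemma 1** (Sensitivity). *Consider any system of the form (1)–(2), with $c_\psi$ differentiable at $\phi$. Under Assumption 2,*

$$
J(\psi)-J(\phi)=\big\langle(c_\psi-c_\phi)\cdot\mathcal Dv^\psi\big\rangle_0^T. \tag{8}
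$$

*Consequently, $J$ is differentiable at $\phi$ and $\nabla J(\phi)=\langle K\rangle_0^T$.*

### 3.2. The Euler Step as a Policy-Evaluation Problem

Freeze the coefficients at $(t,x)$, take horizon $h$ and no discounting, and use $v(t+h,\cdot)$ as the terminal reward. The value of this problem is $\mathbb E_\varepsilon\mathcal R_h^\psi$, up to a term independent of $\psi$. Lemma 1 thus gives the residual derivative.

**Corollary 1.** *Under Assumption 1, for pilot-almost every $(t,x)$ with $t<T-h$,*

$$
\nabla_\psi\mathbb E_\varepsilon\mathcal R_h^\psi\big|_{\psi=\phi}=hK_h(t,x). \tag{9}
$$

Assumption 2 is not a hypothesis here, because it can be checked directly for the frozen problem.

### 3.3. First-Order Consistency

**Theorem 1.** *Under Assumption 1,*

$$
\Big|\frac1h\nabla_\psi L_h(\psi\mid\phi)\big|_{\psi=\phi}-\langle K\rangle_0^T\Big|\le(C_*+C_T)\,h. \tag{10}
$$

*Moreover, $\langle K\rangle_0^T=\mathfrak g(0,x_0;\phi)$ under either Assumption 2 or the premise of [1] recalled in Section 3.1. In either case,*

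$$
\frac1h\nabla_\psi L_h(\psi\mid\phi)\big|_{\psi=\phi}=\mathfrak g(0,x_0;\phi)+O(h). \tag{11}
$$

This contains [1, Theorem 6]. The Actor update stated there follows on multiplying (11) by the learning rate.

**Remark 1.** If $\mathfrak g$ is instead *defined* by the score representation of [2], then (10) is already (11). Indeed, differentiating the action averages gives

$$
K=\int\Big[\big(\mu\cdot\nabla v+\tfrac12\sigma\sigma^\top:\nabla^2v+f+\gamma p\big)\nabla_\phi\log\pi^\phi+\gamma\nabla_\phi p\Big]\pi^\phi\,\mathrm da .
$$

The score has mean zero, so $\partial_tv-\beta v$ may be added inside the parentheses. Then $\langle K\rangle_0^T$ is that representation in the form [1, Equation (A10)].

**Remark 2.** If $\mathfrak g$ means the derivative of the value, some premise beyond Assumption 1 is unavoidable. Take $d=L=1$, $\phi=x_0=\beta=0$, $g=0$, and

$$
b_\psi=\psi,\qquad S_\psi=0,\qquad q_\psi(x)=\frac{\psi^2x}{\psi^2+x^2},\qquad q_0=0 .
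$$

These coefficients arise from $\mu=a_1$, $f=a_2$, $\sigma=0$, $\gamma=0$, and $\pi^\psi=N((\psi,q_\psi(x)),I_2)$. Here $v$, $X$, $K$, and $L_h$ vanish, and Assumption 1 holds with $M_h=h/2$. However,

$$
J(\psi)=\int_0^Tq_\psi(\psi t)\,\mathrm dt=\frac\psi2\log(1+T^2),
$$

so $J'(0)\ne0$. The continuity in Assumption 2 fails, since $\partial_xv^\psi(t,0)=(T-t)/(1+(T-t)^2)$ for every $\psi\ne0$.

## 4. Conclusions

The residual derivative and the continuous-time PG are the same sensitivity formula applied to two diffusions, one frozen and one not. Their difference consists of the one-step change in $\mathcal Dv$ and the omitted interval $[T-h,T]$, which are the two quantities bounded by the hypotheses of [1].

Keeping the pilot fixed places the continuity requirement on the value functions. This suits the setting of [1]. We do not claim that Assumption 2 follows from the different hypotheses of [6–8].

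## Appendix A. Proofs of Theoretical Results

### Appendix A.1. Proof of Lemma 1

Let $\mathcal Gw=\partial_tw+b_\phi\cdot\nabla w+\frac12C_\phi:\nabla^2w-\beta w$. For $w\in\mathcal V$ and $\langle|k|\rangle_0^T<\infty$, Itô's formula gives the usual verification identity:

$$
\mathcal Gw=-k,\quad w(T,\cdot)=0\qquad\Longrightarrow\qquad w(0,x_0)=\langle k\rangle_0^T. \tag{A1}
$$

To see this, let $\tau_n$ be the minimum of $T-1/n$ and the first time at which $\int_0^t|S_\phi^\top\nabla w|^2(s,X_s)\,\mathrm ds$ reaches $n$. Then $\tau_n\uparrow T$ almost surely, and

$$
w(0,x_0)=\mathbb E\big[e^{-\beta\tau_n}w(\tau_n,X_{\tau_n})\big]+\mathbb E\int_0^{\tau_n}e^{-\beta t}k(t,X_t)\,\mathrm dt .
$$

Dominated convergence yields (A1). For the first term, it applies because $w$ has polynomial growth and $\sup_t|X_t|$ has all moments.

Subtracting the equations (1) for $\psi$ and $\phi$ gives

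$$
\mathcal G(v^\psi-v)=-(c_\psi-c_\phi)\cdot\mathcal Dv^\psi,\qquad(v^\psi-v)(T,\cdot)=0 .
$$

Hence (8) follows from (A1). As $\psi\to\phi$, the quotient

$$
\frac{(c_\psi-c_\phi)\cdot\mathcal Dv^\psi-(\psi-\phi)\cdot K}{|\psi-\phi|}
$$

tends to zero pointwise. By (7), this forces $|K|\le M$, so the quotient is bounded by $2M$. Its pilot average therefore tends to zero, which says that $\nabla J(\phi)=\langle K\rangle_0^T$. □

### Appendix A.2. Proof of Corollary 1

Fix $(t,x)$ with $t<T-h$ and $\mathbb E_\varepsilon M_h<\infty$. Evaluate all coefficients at this point, and put $F=v(t+h,\cdot)\in C^2(\mathbb R^d)$.

Suppose first that $\mathcal DF$ has polynomial growth. For a standard Brownian motion $B$ and $0\le s\le h$, set

$$
Z_s^\psi=sb_\psi+S_\psi B_s,\qquad u^\psi(s,y)=\mathbb EF(y+Z_{h-s}^\psi)+(h-s)q_\psi .
$$

Then $\mathcal Du^\psi(s,y)=\mathbb E\,\mathcal DF(y+Z^\psi_{h-s})$, and Itô's formula for $F(y+Z^\psi)$ gives

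$$
\partial_su^\psi+c_\psi\cdot\mathcal Du^\psi=0,\qquad u^\psi(h,\cdot)=F .
$$

This is (1) with horizon $h$, discount zero, and pilot $x+Z^\phi$. Assumption 2 holds because $\mathcal Du^\psi$ is continuous in $\psi$ at $\phi$ and has polynomial growth uniformly near $\phi$. Lemma 1 and the independence of Brownian increments give

$$
\nabla_\psi u^\psi(0,x)\big|_{\psi=\phi}
=\int_0^h\dot c^\top\mathbb E\,\mathcal Du^\phi(s,x+Z_s^\phi)\,\mathrm ds
=h\,\dot c^\top\mathbb E\,\mathcal DF(x+Z_h^\phi)=hK_h .
$$

Since $\mathbb E_\varepsilon\mathcal R_h^\psi=u^\psi(0,x)-(1+\beta h)v(t,x)$, this is (9).

A cutoff removes the growth condition on $\mathcal DF$. Take $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ equal to one near the origin, and put $\chi_n=\chi(\cdot/n)$. By the case just proved, $\mathbb E(\chi_nF)(Y^\psi)+hq_\psi$ has gradient $h\dot c^\top\mathbb E\,\mathcal D(\chi_nF)(Y^\phi)$ at $\phi$. This tends to $hK_h$ because $F(Y^\phi)$ and $\mathcal DF(Y^\phi)$ are integrable.

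For the remainder $G_n=(1-\chi_n)F$, items 1 and 2 of Assumption 1 give, for $\psi$ near $\phi$,

$$
\frac{|G_n(Y^\psi)-G_n(Y^\phi)|}{|\psi-\phi|}
\le\big(1-\chi_n(Y^\psi)\big)(M_h+\kappa)+\frac\kappa n\,|F(Y^\phi)|\,(1+|\varepsilon|),
$$

with $\kappa$ independent of $n$, $\psi$, and $\varepsilon$. Since $M_h$ is integrable and $F$ has polynomial growth, the expectation of the right-hand side tends to zero as $\psi\to\phi$ and then $n\to\infty$. This proves (9) in general. □

### Appendix A.3. Proof of Theorem 1

The envelope $M_h$ allows (9) to be averaged along the pilot. Thus $K_h$ is integrable and

$$
\frac1h\nabla_\psi L_h(\psi\mid\phi)\big|_{\psi=\phi}=\langle K_h\rangle_0^{T-h}.
$$

By items 3 and 4 of Assumption 1, $K$ is also integrable, and

$$
\big|\langle K_h\rangle_0^{T-h}-\langle K\rangle_0^T\big|
\le\langle|K_h-K|\rangle_0^{T-h}+\langle|K|\rangle_{T-h}^T
\le(C_*+C_T)h .
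$$

This is (10). Under Assumption 2, Lemma 1 identifies $\langle K\rangle_0^T$ with $\mathfrak g(0,x_0;\phi)$. The alternative premise of [1] states that the components of $\mathfrak g$ lie in $\mathcal V$, with $\mathcal G\mathfrak g=-K$ and $\mathfrak g(T,\cdot\,;\phi)=0$. In that case (A1) gives the same identification. □
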